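# Sharp Convergence Rates for the Divergence Relaxation of Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced optimal transport is often computed by replacing the target constraint with a divergence penalty of weight $\zeta$. Yang and Uhler proved that, as $\zeta\to\infty$, the optimal values converge and a subsequence of the optimal plans converges weakly. We determine the rates of convergence, with no regularity assumption on the target measure or the optimal map. We identify the leading term of the error in the value, and show that the scaling factors converge at rate $1/\zeta$ for the usual divergences. For twisted costs on compact sets we find the optimal rate for the transport maps. It is $1/\zeta$ in $L^1$ for bounded source densities, and $\zeta^{-2\alpha/(1+\alpha)}$ for sources in $\mathbb R^n$ with Frostman exponent $n-1+\alpha$. An example shows that for general costs the plans can fail to converge even when they are unique.

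## 1 Introduction

We study the accuracy that is lost when the constraint in unbalanced optimal transport (OT) is replaced by a penalty. In the formulation of Yang & Uhler (2019), a stochastic map $T$ moves the mass of a source $\mu$, a scaling factor $\xi$ makes it grow or shrink, and the result must equal a target $\nu$. Their algorithm solves a relaxation in which a mismatch with $\nu$ is charged $\zeta$ times a divergence. Their main result (Theorem 3.4 of that paper), based on Liero et al. (2018), gives convergence of the values and subsequential weak convergence of the plans. It gives no rate, and no norm convergence of $T$ or $\xi$, which are the objects interpreted in applications.

For finitely supported measures, the error in the value between penalized and balanced OT is known to be $O(1/\zeta)$ (Blondel et al., 2018; Nguyen et al., 2023). For continuous measures and quadratic cost, sharp stability theorems have recently been proved for arbitrary perturbations of the marginals (Mérigot, 2026; Ford, 2026; Wang & Wang, 2026). Applied to the perturbation caused by the penalty, these give only half of the correct exponent.

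**Contributions.** We sharpen each part of the theorem of Yang and Uhler.

- For continuous, possibly unbounded costs, we compute the limit of $\zeta$ times the error in the value. This gives a necessary and sufficient condition for the rate $O(1/\zeta)$.
- For bounded costs and every admissible penalty, we expand the value with a second-order remainder and prove a uniform estimate for the scaling factor. The constants are dimension-free.
- For twisted costs, we bound the error of the map in terms of a concentration modulus of $\mu$. For every concave modulus and every dimension $n\ge2$, we prove a matching lower bound.
- We show that for general costs the subsequence cannot be removed, even if every relaxed problem has a unique solution.

## 2 Preliminaries

**Notation.** Let $\mathcal X,\mathcal Y\subseteq\mathbb R^n$ be closed, and let $\mu,\nu$ be nonzero finite measures on them. We write $\|\cdot\|$ for the total variation norm. If $\nu'=s\nu+\nu^\perp$ is a Lebesgue decomposition, then
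$$D_\psi(\nu'|\nu)=\int\psi(s)\,d\nu+\psi'_\infty\|\nu^\perp\|,\qquad \psi'_\infty=\lim_{s\to\infty}\psi(s)/s .$$

**Unbalanced Monge OT.** Let $(\mathcal Z,\lambda)$ be an atomless probability space. A map $T:\mathcal X\times\mathcal Z\to\mathcal Y$ and a nonnegative $\xi\in L^1(\mu)$ specify the image $\gamma$ of $\xi\mu\otimes\lambda$ under $(x,z)\mapsto(x,T(x,z))$. By disintegration, these are exactly the finite measures on $\mathcal X\times\mathcal Y$ whose first marginal has the form $\xi\mu$. We call them *plans*, and write $\gamma_{\mathcal Y}$ for the second marginal. Put
$$J(\gamma)=\int c_1\,d\gamma+\int c_2(\xi)\,d\mu,\qquad F_\zeta(\gamma)=J(\gamma)+\zeta D_\psi(\gamma_{\mathcal Y}|\nu).$$
The exact and relaxed problems are
$$L=\inf\{J(\gamma):\gamma_{\mathcal Y}=\nu\},\qquad L_\zeta=\inf_\gamma F_\zeta(\gamma).$$

**Assumptions.** The following hold throughout.

1. The cost $c_1:\mathcal X\times\mathcal Y\to[0,\infty)$ is continuous.
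2. The cost $c_2:[0,\infty)\to[0,\infty)$ is continuous, vanishes at $1$, and is $C^2$ with $c_2''>0$ on $(0,\infty)$. Moreover, $c_2(0)-c_2(s)\le C_0\sqrt s$, and for every $R>0$,
$$\Lambda_R:=\sup\{s\,c_2''(s):s>0,\ |c_2'(s)|\le R+1\}<\infty .$$
3. The function $\psi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, and vanishes exactly at $1$.
4. The value $L$ is finite and attained.

Assumptions 1 and 2 require more regularity than the qualitative theorem does. However, Assumption 2 covers all four entropies listed by Yang and Uhler: Kullback–Leibler (KL, $s\log s-s+1$), Pearson $\chi^2$, Hellinger and Jensen–Shannon. We set $c_2'(0)=c_2'(0+)\in[-\infty,0)$.

If $c_2$ is superlinear, a finite $L$ is always attained. So is $L_\zeta$ if, in addition, $\psi$ is superlinear or $\mathcal X,\mathcal Y$ are compact (Liero et al., 2018, Theorem 3.3). We let $(\gamma,T,\xi)$ denote any exact minimizer. We let $(\gamma_\zeta,T_\zeta,\xi_\zeta)$ denote any relaxed minimizer, whenever one exists, and $\nu_\zeta$ its second marginal.

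## 3 Convergence Rates for the Relaxed Problem

In this section we state the upper bounds. Their proofs are in Appendix A.

**Potentials.** Call a nonzero plan *optimal for its marginal* if it has finite cost and minimizes $J$ among plans with the same second marginal. Exact minimizers and nonzero relaxed minimizers have this property. We use the following form of the optimality conditions.

**Lemma 3.1.** *Let a plan $\gamma$ with scaling factor $\xi$ be optimal for its marginal. Define*
$$a=c_2'(\xi),\qquad v(y)=\mu\text{-}\operatorname*{ess\,inf}_{x}\,\{c_1(x,y)+a(x)\},\qquad G(x,y)=c_1(x,y)+a(x)-v(y).$$
*There is a set $\mathcal X_0$ of full $\mu$-measure such that $a$ is finite on $\mathcal X_0$ and $G\ge0$ on $\mathcal X_0\times\mathcal Y$. Moreover, $G=0$ $\gamma$-a.e. If $c_1$ is bounded, then $|a|$ on $\mathcal X_0$ and $|v|$ on $\mathcal Y$ are at most $\sup c_1+|c_2'(\|\gamma\|/\|\mu\|)|$.*

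Unless stated otherwise, $a,v,G$ refer to the exact minimizer.

**General costs.** The leading error is governed by
$$V=\int v^2\,d\nu=\int\big[c_1(x,y)+c_2'(\xi(x))\big]^2\,d\gamma\in[0,\infty].$$

**Theorem 3.2.**

*(i) The factor $\xi$ is unique, and $\|\xi_\zeta-\xi\|_{L^1(\mu)}\le\|\nu_\zeta-\nu\|\to0$ as $\zeta\to\infty$.*

*(ii) Suppose that $\psi(1+t)=\kappa t^2/2+o(t^2)$ with $0<\kappa<\infty$. Then*
$$\lim_{\zeta\to\infty}\zeta\,(L-L_\zeta)=\frac V{2\kappa}.$$
*In particular, $L-L_\zeta=O(1/\zeta)$ if and only if $V<\infty$. In that case*
$$\zeta^2D_\psi(\nu_\zeta|\nu)\to\frac V{2\kappa},\qquad \|\xi_\zeta-\xi\|_{L^1(\mu)}=O(1/\zeta).$$

*(iii) We have $V<\infty$ whenever $c_1(x,\cdot)\in L^2(\nu)$ for all $x$ in a set of positive $\mu$-measure.*

For the Euclidean distance cost, (iii) only asks that $\nu$ have a finite second moment.

**Bounded costs.** Here we allow every $\psi$ in Assumption 3. Define
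$$\omega(t)=\sup\{|s-1|:s\ge0,\ \psi(s)\le t|s-1|\},\qquad \theta(t)=\sup_{s\ge0}\{t(1-s)-\psi(s)\}.$$
By convexity, $\omega(t)\to0$ as $t\downarrow0$. Set
$$M=\sup c_1+\big|c_2'(\|\nu\|/\|\mu\|)\big|+1,\qquad \Lambda=\Lambda_M,\qquad \omega_\zeta=\omega(2M/\zeta).$$
For the four entropies above, $\omega_\zeta=O(1/\zeta)$. For $\psi(s)=|s-1|^p$ with $p>1$, it is $O(\zeta^{-1/(p-1)})$. For $p=1$, it vanishes once $\zeta>2M$.

**Theorem 3.3.** *Let $c_1$ be bounded. For all $\zeta\ge\zeta_0$,*
$$0\le L_\zeta-L+\zeta\int\theta(v/\zeta)\,d\nu\le\Lambda\|\nu\|\,\omega_\zeta^2, \tag{1}$$
$$(1-\omega_\zeta)\nu\le\nu_\zeta\le(1+\omega_\zeta)\nu,\qquad \|c_2'(\xi_\zeta)-c_2'(\xi)\|_{L^\infty(\mu)}\le2\Lambda\,\omega_\zeta. \tag{2}$$
*The threshold $\zeta_0$ depends only on $c_2$, $\psi$, $\sup c_1$, and positive upper and lower bounds for $\|\mu\|,\|\nu\|$.*

For example, when $c_2$ is the KL entropy, (2) gives $|\log(\xi_\zeta/\xi)|\le2\omega_\zeta$ almost everywhere.

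**Transport maps.** Let $\mathcal X,\mathcal Y$ be compact. We call $c_1$ *uniformly twisted* if it extends to $\mathbb R^n\times\mathcal Y$ so that, for some $K$, the gradient $\nabla_xc_1$ is continuous, is $K$-Lipschitz in $x$, and satisfies
$$|y-y'|\le K|\nabla_xc_1(x,y)-\nabla_xc_1(x,y')|\qquad(x\in\mathcal X,\ y,y'\in\mathcal Y).$$
This includes $\frac12|x-y|^2$ and $(|x-y|^2+\delta^2)^{1/2}$ for $\delta>0$, though not $|x-y|$ in general.

For $0<r\le1$, let $m_\mu(r)$ be the largest $\mu$-mass of a union of $\lceil r^{1-n}\rceil$ half-open cubes of the grid $r\mathbb Z^n$. This is the number of cubes needed to cover a unit piece of a hyperplane. We measure the error of the map by
$$\Delta_\zeta=\int_{\mathcal X}\int_{\mathcal Z}|T_\zeta(x,z)-T(x,z)|\,d\lambda(z)\,\xi(x)\,d\mu(x).$$

**Theorem 3.4.** *Let $\mathcal X,\mathcal Y$ be compact, $c_1$ uniformly twisted and $c_2$ superlinear. For $\zeta\ge\zeta_0$,*
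$$\Delta_\zeta\le C\inf_{0<r\le1}\Big\{m_\mu(r)+\frac{\omega_\zeta^2}{r}\Big\}. \tag{3}$$
*The constant $C$ is independent of $\zeta$, and depends on $\mu,\nu$ only through positive upper and lower bounds for their masses.*

If $c_2$ is not superlinear, the same proof gives (3) with $m_{\xi\mu}$ in place of $m_\mu$.

**Example 3.5.** Let $\omega_\zeta=O(1/\zeta)$. The union of cubes defining $m_\mu(r)$ has volume at most $2r$. We therefore obtain the following rates for every target $\nu$.

| Source $\mu$ | $m_\mu(r)$ | $\Delta_\zeta$ |
|---|---|---|
| bounded density | $O(r)$ | $O(1/\zeta)$ |
| density in $L^p$, $1<p<\infty$ | $O(r^{1-1/p})$ | $O(\zeta^{-(2p-2)/(2p-1)})$ |
| $\mu(B(x,r))\le Cr^{n-1+\alpha}$, $0<\alpha\le1$ | $O(r^\alpha)$ | $O(\zeta^{-2\alpha/(1+\alpha)})$ |
| absolutely continuous | $o(1)$ | $o(1)$ |

**Relation to other approaches.** Consider the quadratic cost and the third row of the table. Ford (2026) bounds the $W_2$ distance between optimal plans by the power $\alpha/(2+2\alpha)$ of the $W_1$ perturbation of the marginals, and shows that this is sharp for arbitrary perturbations. Our marginals move by order $1/\zeta$, so that theorem yields $\zeta^{-\alpha/(2+2\alpha)}$. Since $\mathcal Y$ is bounded, (3) gives the $L^2$ rate $\zeta^{-\alpha/(1+\alpha)}$. The gain comes from estimate (10) below: the marginals move at first order, but $\int G\,d\gamma_\zeta$ is of second order.

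Several ingredients come from earlier work.

- The passage from $\int G\,d\gamma_\zeta$ to the map follows Carlier et al. (2025), Mérigot (2026) and Ford (2026, Theorem 2.2 and Lemma 2.4). We adapt it to twisted costs and to $m_\mu$.
- Lemma A.1 is a version of the contraction and comparison principles of Jacobs et al. (2020) and Léger & Sylvestre (2025).
- The form of the term $V/(2\kappa\zeta)$ is familiar from finite-dimensional penalty methods, with $v$ as the multiplier (Bertsekas, 1982).

We prove the versions that we use.

## 4 Lower Bounds

In this section $c_2$ and $\psi$ are both the KL entropy, so that $\omega_\zeta\asymp1/\zeta$. The proofs are in Appendix B.

**Optimality of the rate.** Let $m:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $m(0)=0$ and $m(1)=1$. Put
$$\mathcal R_m(\zeta)=\inf_{0<r\le1}\{m(r)+\zeta^{-2}/r\}.$$

**Theorem 4.1.** *Let $n\ge2$ and $c_1=\frac12|x-y|^2$. There are a closed ball $\mathcal X=\mathcal Y$ and a constant $C$, depending only on $n$, with the following property. Let $\mathcal C_m$ be the class of pairs $(\mu,\nu)$ with masses in $[1/C,C]$ such that $\mu$ is absolutely continuous and*
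$$\mu(B(x,r))\le Cr^{n-1}m(r)\qquad(x\in\mathbb R^n,\ 0<r\le1). \tag{4}$$

*(i) For every $\zeta\ge1$, some pair in $\mathcal C_m$ has unique exact and relaxed optimal plans and satisfies*
$$\Delta_\zeta\ge\mathcal R_m(\zeta)/C,\qquad\|\xi_\zeta-\xi\|_{L^1(\mu)}\ge1/(C\zeta).$$

*(ii) For every positive function $\eta(\zeta)\to0$, a single pair in $\mathcal C_m$ satisfies $\Delta_\zeta\ge\eta(\zeta)\mathcal R_m(\zeta)$ along a sequence $\zeta\to\infty$.*

*If $m(r)=r^{1-1/p}$ with $1<p\le\infty$, these sources also have densities of $L^p$ norm at most $C$.*

Condition (4) implies $m_\mu\le C'm$. Theorems 3.4 and 4.1 therefore give
$$\sup_{(\mu,\nu)\in\mathcal C_m}\Delta_\zeta\asymp\mathcal R_m(\zeta)\qquad\text{for all large }\zeta .$$
By (ii), no exponent in Example 3.5 can be improved, even with constants that depend on the pair. Since $\mathcal R_m(\zeta)\ge m(\zeta^{-2})$, convergence can be arbitrarily slow for absolutely continuous sources.

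**Failure of convergence.** Without a twist condition, the plans may oscillate. Gwozdz (2026) found an analogous phenomenon for entropic regularization.

**Proposition 4.2.** *There are a continuous cost and probability measures satisfying Assumptions 1–4 such that $\gamma_\zeta$ is unique for every $\zeta>0$ but has no weak limit as $\zeta\to\infty$.*

# Appendix

## A Supplement to Section 3

### A.1 Potentials and comparison

*Proof of Lemma 3.1.* We first show that
$$c_1(x,y)+a(x)\le c_1(x',y)+a(x')\quad\text{for }(\gamma\otimes\mu)\text{-a.e. }(x,y,x'). \tag{5}$$
Suppose not. We have $0<\xi(x)<\infty$ $\gamma$-a.e., and $c_2':[0,\infty)\to[-\infty,\infty)$ is continuous. Hence there are $\delta>0$ and a set $E$ of positive measure on which $\xi(x)\ge2\delta$, the quantities $\xi(x),\xi(x'),c_1(x,y),c_1(x',y)$ are at most $1/\delta$, and
$$c_1(x,y)+c_2'(\xi(x)-\delta)>c_1(x',y)+c_2'(\xi(x')+\delta).$$

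Let $\sigma=t\mathbf 1_E(\gamma\otimes\mu)$. Subtract its $(x,y)$-marginal from $\gamma$ and add its $(x',y)$-marginal. For small $t>0$ the result is a plan with the same second marginal. Its scaling factor is $\xi-p+q$, where $p,q\in[0,\delta]$ are the densities of the $x$- and $x'$-marginals of $\sigma$. By convexity,
$$c_2(\xi-p+q)-c_2(\xi)\le q\,c_2'(\xi+\delta)-p\,c_2'(\xi-\delta),$$
with the last term omitted where $p=0$. Integrating shows that $J$ has strictly decreased. This contradiction proves (5).

Let $\mathcal X_0$ consist of the $x$ for which $(x,\xi(x))$ lies in the support of $(\mathrm{id},\xi)_\#\mu$. Any closed condition on $(x,\xi(x))$ that holds $\mu$-a.e. holds throughout $\mathcal X_0$. Thus
$$v(y)=\inf_{x\in\mathcal X_0}\{c_1(x,y)+a(x)\}\quad\text{for every }y.$$
In particular, $v$ is upper semicontinuous. By (5), $v=c_1+a$ $\gamma$-a.e. So $v$ is finite somewhere, which forces $a$ to be finite on $\mathcal X_0$. The claims about $G$ follow.

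Now let $c_1$ be bounded, and set $b=\inf_{\mathcal X_0}a$. Then $b$ is finite and $v$ takes values in $I=[b,b+\sup c_1]$. Since $a\le v$ $\gamma$-a.e., and $a$ is smallest where $\xi=0$, we have $a\in I$ $\mu$-a.e., and hence on $\mathcal X_0$. The $\mu$-average of $\xi$ is $\|\gamma\|/\|\mu\|$, so monotonicity gives $c_2'(\|\gamma\|/\|\mu\|)\in I$. The bounds follow. ∎

**Lemma A.1.** *Let $\gamma,\gamma'$ be optimal for their marginals $\nu,\nu'$, with scaling factors $\xi,\xi'$ and potentials $(a,v),(a',v')$. For $\delta\ge0$, put $A=\{a'>a+\delta\}$ and $B=\{v'>v+\delta\}$. Then*
$$\int_A\xi'\,d\mu\le\nu'(B),\qquad \nu(B)\le\int_A\xi\,d\mu .$$
*Consequently, $\|\xi'-\xi\|_{L^1(\mu)}\le\|\nu'-\nu\|$.*

*Proof.* For $\gamma'$-a.e. $(x,y)$ with $x\in A$,
$$v'=c_1+a'>c_1+a+\delta\ge v+\delta,$$
so $y\in B$. For $\gamma$-a.e. $(x,y)$ with $y\in B$,
$$c_1+a'\ge v'>v+\delta=c_1+a+\delta,$$
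so $x\in A$. This proves the two inequalities. For $\delta=0$ they give $\int(\xi'-\xi)_+d\mu\le\|(\nu'-\nu)_+\|$. Exchange the plans and add. ∎

### A.2 Elementary estimates

Let $\beta(s',s)=c_2(s')-c_2(s)-c_2'(s)(s'-s)\ge0$. Consider any plans $\gamma,\gamma'$, and put $a=c_2'(\xi)$. If $J(\gamma)<\infty$, $a$ is finite, and $c_1,a$ are integrable against $|\gamma'-\gamma|$, then
$$J(\gamma')-J(\gamma)=\int(c_1+a)\,d(\gamma'-\gamma)+\int\beta(\xi',\xi)\,d\mu. \tag{6}$$

If $|c_2'(s)|\le R$ and $|\tau|\le1/\Lambda_R$, then
$$|c_2'(e^\tau s)-c_2'(s)|\le\Lambda_R|\tau|,\qquad \beta(e^\tau s,s)\le\Lambda_R(e^\tau-1)^2s. \tag{7}$$
Indeed, $\tau\mapsto c_2'(e^\tau s)$ has derivative in $[0,\Lambda_R]$ while its value stays in $[-R-1,R+1]$. The second bound follows by integration, using $\int_1^q\log u\,du\le(q-1)^2$.

Let $t>0$ and $\omega(t)<\infty$. By definition, $\psi(s)\ge t(|s-1|-\omega(t))$. Hence $\psi'_\infty\ge t$, and for every finite measure $\nu'$,
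$$\|\nu'-\nu\|\le\omega(t)\|\nu\|+D_\psi(\nu'|\nu)/t. \tag{8}$$

Finally, let $w\in L^1(\nu)$ be defined everywhere and bounded below, with $w\ge-\zeta\psi'_\infty$. We have $ws+\zeta\psi(s)\ge w-\zeta\theta(w/\zeta)$, and the singular part of $\nu'$ contributes a nonnegative amount. Therefore
$$\int w\,d\nu'+\zeta D_\psi(\nu'|\nu)\ge\int w\,d\nu-\zeta\int\theta(w/\zeta)\,d\nu. \tag{9}$$

### A.3 General costs

*Proof of Theorem 3.2.* (i) We have $D_\psi(\nu_\zeta|\nu)\le L/\zeta$. So (8) with $t=\zeta^{-1/2}$ gives $\|\nu_\zeta-\nu\|\to0$. Lemma A.1 gives the remaining claims; the inequality is trivial if $\gamma_\zeta=0$.

(ii) Fix $R>0$, and let $E_R=\{|a(x)|\le R,\ |v(y)|\le R\}$ and $f=-\kappa^{-1}v\mathbf 1_{E_R}$. Test the relaxed problem with $(1+f/\zeta)\gamma$. By (6), (7) and Jensen's inequality conditional on $y$,
$$L_\zeta\le L+\frac1\zeta\int fv\,d\gamma+O(\zeta^{-2})+\zeta\int\psi(1+f/\zeta)\,d\gamma=L-\frac1{2\kappa\zeta}\int_{E_R}v^2\,d\gamma+o(1/\zeta).$$
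Letting $\zeta\to\infty$ and then $R\to\infty$ gives $\liminf\zeta(L-L_\zeta)\ge V/(2\kappa)$.

For the reverse bound we may assume $V<\infty$. Then $a=v-c_1$ is $\gamma$-integrable. With $c_2^*(t)=\sup_{s\ge0}\{st-c_2(s)\}$, we have $c_2^*(a)=a\xi-c_2(\xi)$, and hence
$$L=\int v\,d\nu-\int c_2^*(a)\,d\mu .$$

The supremum defining $\theta(t)$ may be restricted to $|s-1|\le\omega(|t|)$, and $\omega(|t|)=O(|t|)$ near $0$. Thus $\theta(t)=t^2/(2\kappa)+o(t^2)$. Also $\theta(t)\le t$ for $t\ge0$. We can therefore fix $0<\delta\le\psi'_\infty$ such that $0\le\theta(t)\le Ct^2$ for all $t\ge-\delta$.

Put $\bar a=\max(a,-\delta\zeta)$ and $\bar v=\max(v,-\delta\zeta)$. Since $c_1\ge0$, we still have $\bar v\le c_1+\bar a$ on $\mathcal X_0\times\mathcal Y$. By Young's inequality, every plan $\gamma'$ with second marginal $\nu'$ satisfies
$$\int\bar v\,d\nu'\le J(\gamma')+\int c_2^*(\bar a)\,d\mu .$$
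Where $a<-\delta\zeta$, the bound $c_2^*\ge-c_2(0)$ gives
$$c_2^*(\bar a)-c_2^*(a)\le\sup_{s\ge0}\{C_0\sqrt s-\delta\zeta s\}=\frac{C_0^2}{4\delta\zeta}.$$
Combining these inequalities with (9) for $w=\bar v\ge v$ yields
$$\zeta(L-L_\zeta)\le\int\zeta^2\theta(\bar v/\zeta)\,d\nu+\frac{C_0^2}{4\delta}\,\mu(a<-\delta\zeta).$$
The last term tends to zero. The integrand is at most $Cv^2$ and tends to $v^2/(2\kappa)$. Dominated convergence proves the limit.

For $t>0$, testing with $\gamma_\zeta$ gives $L_{t\zeta}\le L_\zeta+(t-1)\zeta D_\psi(\nu_\zeta|\nu)$. Hence
$$(t-1)\,\zeta^2D_\psi(\nu_\zeta|\nu)\ge\frac{t-1}{t}\,\frac V{2\kappa}+o(1).$$
Letting $t$ approach $1$ from each side gives the limit of the divergence. Then (8) with $t=1/\zeta$, together with (i), gives the rate for $\xi_\zeta$.

(iii) Choose $x_0\in\mathcal X_0$ with $c_1(x_0,\cdot)\in L^2(\nu)$. The inequality $v\le c_1(x_0,\cdot)+a(x_0)$ controls $v_+$. Convexity gives $-sc_2'(s)\le c_2(0)-c_2(s)\le C_0\sqrt s$, so $a_-^2\xi\le C_0^2$. Since $v\ge a$ $\gamma$-a.e., we obtain $\int v_-^2\,d\nu\le C_0^2\|\mu\|$. ∎

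### A.4 Bounded costs

*Proof of Theorem 3.3.* The product plan gives $L\le\|\nu\|\sup c_1+\|\mu\|c_2(\|\nu\|/\|\mu\|)$. By (8) and Lemma 3.1, we can therefore choose $\zeta_0$, with the stated dependence, so that for $\zeta\ge\zeta_0$:

- $2\omega_\zeta\le\min(1,1/\Lambda)$;
- $\gamma_\zeta\neq0$, and its potentials $a_\zeta,v_\zeta$ are bounded by $M$.

*The value.* Put $\Theta=\zeta\int\theta(v/\zeta)\,d\nu$. Substitute $c_1+a=G+v$ in (6) and apply (9). For every plan $\gamma'$, this gives
$$F_\zeta(\gamma')\ge L-\Theta+\int G\,d\gamma'.$$

Let $s(y)$ be the largest maximizer in the definition of $\theta(v(y)/\zeta)$. It is a monotone function of $v(y)$, hence Borel, and $|s-1|\le\omega_\zeta$. The plan $\hat\gamma=s(y)\gamma$ is concentrated on $\{G=0\}$, gives equality in (9), and satisfies $|\hat\xi-\xi|\le\omega_\zeta\xi$. By (6) and (7),
$$F_\zeta(\hat\gamma)\le L-\Theta+\Lambda\|\nu\|\omega_\zeta^2 .$$
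These two bounds prove (1), and also
$$\int G\,d\gamma_\zeta\le\Lambda\|\nu\|\,\omega_\zeta^2. \tag{10}$$

*The marginal.* Obtain $\tilde\nu$ from $\nu_\zeta$ by deleting its singular part and truncating its density to $[1-\omega_\zeta,1+\omega_\zeta]$. By convexity and the definition of $\omega_\zeta$, the function $\psi$ increases with slope at least $2M/\zeta$ away from this interval. Therefore
$$\zeta D_\psi(\tilde\nu|\nu)\le\zeta D_\psi(\nu_\zeta|\nu)-2M\|\tilde\nu-\nu_\zeta\|.$$
Consider the plan
$$\tilde\gamma=\frac{d(\nu_\zeta\wedge\tilde\nu)}{d\nu_\zeta}(y)\,\gamma_\zeta+\frac{\xi_\zeta\mu}{\|\nu_\zeta\|}\otimes(\tilde\nu-\nu_\zeta)_+ .$$
Its second marginal is $\tilde\nu$, its scaling factor is at most a constant times $\xi_\zeta$, and $\|\tilde\gamma-\gamma_\zeta\|\le\|\tilde\nu-\nu_\zeta\|$. Also $|c_1+a_\zeta|\le2M-1$. Apply (6) and (7) at $\gamma_\zeta$, and use convexity of $D_\psi$. As $t\downarrow0$,
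$$F_\zeta\big((1-t)\gamma_\zeta+t\tilde\gamma\big)-F_\zeta(\gamma_\zeta)\le-t\|\tilde\nu-\nu_\zeta\|+O(t^2).$$
Minimality forces $\nu_\zeta=\tilde\nu$, which is the first part of (2).

*The scaling factor.* With $\tau=2\omega_\zeta$, we now have $e^{-\tau}\nu\le\nu_\zeta\le e^\tau\nu$. On $A=\{a_\zeta>a+\Lambda\tau\}$, inequality (7) gives $\xi_\zeta>e^\tau\xi$. But Lemma A.1 gives $\int_A\xi_\zeta\,d\mu\le e^\tau\int_A\xi\,d\mu$. So $\mu(A)=0$, and exchanging the two plans completes the proof. ∎

Taking essential infima in (2) gives $|v_\zeta-v|\le2\Lambda\omega_\zeta$. We record the consequence
$$G\le4\Lambda\omega_\zeta\qquad\gamma_\zeta\text{-a.e.} \tag{11}$$

### A.5 Transport maps

*Proof of Theorem 3.4.* The functions $f_y(x)=v(y)-c_1(x,y)+K|x|^2/2$ are convex on $\mathbb R^n$. So is $\phi=\sup_yf_y$, whose Lipschitz constant on any bounded set is bounded independently of $\mu,\nu$. For $x\in\mathcal X_0$, Lemma 3.1 gives $\phi(x)\le a(x)+K|x|^2/2$, and thus
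$$0\le\phi(x)-f_y(x)\le G(x,y).$$
Fix $r\in(0,1]$. For each grid cube $Q$ meeting $\mathcal X$, let $d_Q$ be the diameter of the set of subgradients of $\phi$ on the closed $r$-neighborhood of $Q$. Then $d_Q\le C$.

*A pointwise bound.* Let $x\in Q\cap\mathcal X_0$, let $G(x,y_0)=0$, and let $y\in\mathcal Y$. Then $\nabla f_{y_0}(x)\in\partial\phi(x)$. For a unit vector $e$ and $q\in\partial\phi(x+re)$,
$$\phi(x)-G(x,y)+re\cdot\nabla f_y(x)\le\phi(x+re)\le\phi(x)+re\cdot q .$$
Take $e$ in the direction of $\nabla f_y(x)-\nabla f_{y_0}(x)$. The twist condition then gives
$$|y-y_0|\le K\big(d_Q+G(x,y)/r\big). \tag{12}$$

*The sum of the oscillations.* Let $z$ be the center of $Q$, let $k=3n$, and put
$$S(z)=\sum_{i=1}^n\big[\phi(z+kre_i)+\phi(z-kre_i)-2\phi(z)\big].$$
Subtract from $\phi$ a supporting affine function at $z$. The result lies in $[0,S(z)]$ on the convex hull of the points $z\pm kre_i$, which contains $B(z,3\sqrt n\,r)$. Its subgradients on $B(z,2\sqrt n\,r)$ thus have norm at most $S(z)/r$. Hence $d_Q\le2S(z)/r$.

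Sum $S\ge0$ over the cubes of a box containing $\mathcal X$. Along a row parallel to $e_i$, the $i$-th second differences telescope to at most $2k$ first differences, each at most $Cr$ in absolute value. There are at most $Cr^{1-n}$ rows. Therefore $\sum_Qd_Q\le Cr^{1-n}$.

The $\lceil r^{1-n}\rceil$ heaviest cubes have total mass $m_\mu(r)$, and every other cube has mass at most $r^{n-1}m_\mu(r)$. Using $d_Q\le C$ for the first group and the bound on the sum for the second, we get
$$\sum_Qd_Q\,\mu(Q)\le Cm_\mu(r).$$

*Conclusion.* Since $c_2$ is superlinear and $a\le M$, we have $\xi\le C$. Apply (12) with $y_0=T(x,z)$ and $y=T_\zeta(x,z)$, and integrate against $\min(\xi,\xi_\zeta)\mu\otimes\lambda$. The remaining weight $(\xi-\xi_\zeta)_+\mu$ has mass at most $\omega_\zeta\|\nu\|$, by Lemma A.1 and (2). Using (10), we obtain
$$\Delta_\zeta\le C\big(m_\mu(r)+\omega_\zeta^2/r+\omega_\zeta\big).$$
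Finally, $\omega_\zeta\le r+\omega_\zeta^2/r$. Moreover, $r\le Cm_\mu(r)$, because $\mathcal X$ meets at most $Cr^{-n}$ cubes. This proves (3). ∎

## B Supplement to Section 4

Both constructions use the following criterion.

**Lemma B.1.** *Let $c_2$ and $\psi$ be the KL entropy. Let $a,v$ be finite functions that are integrable against every plan of finite objective. Suppose that $G=c_1+a-v\ge0$ on a product of sets of full $\mu$- and $\nu$-measure. Let $\gamma^\circ$ be a plan of finite objective, with scaling factor $e^a$, concentrated on $\{G=0\}$.*

*If $\gamma^\circ_{\mathcal Y}=\nu$, then $\gamma^\circ$ solves the exact problem. If $\gamma^\circ_{\mathcal Y}=e^{-v/\zeta}\nu$, then it solves the relaxed problem. In either case, every minimizer has scaling factor $e^a$ and is concentrated on $\{G=0\}$.*

*Proof.* A competitor $\gamma'$ of finite objective has $\gamma'_{\mathcal Y}\ll\nu$. By (6),
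$$J(\gamma')-J(\gamma^\circ)=\int G\,d\gamma'+\int\beta(\xi',e^a)\,d\mu+\int v\,d(\gamma'_{\mathcal Y}-\gamma^\circ_{\mathcal Y}).$$
In the exact problem, the last term vanishes. In the relaxed problem, its sum with the difference of the penalties is nonnegative, because $s\mapsto vs+\zeta\psi(s)$ is minimized at $e^{-v/\zeta}$. The first two terms are nonnegative, and must vanish at a minimizer. ∎

### B.1 Optimality of the rate

As in the instability examples of Letrouit (2026) and Ford (2026), we place source mass where two distant targets are almost tied. Here the ties form a chain of $N$ links. The penalty drives mass of order $1/\zeta$ from one end of the chain to the other, and this reassigns mass of order $N/\zeta$.

*Proof of Theorem 4.1.* We use the cost $c_1=\frac b2|x-y|^2$ with $0<b\le1$. Part (i) takes $b=1$, and part (ii) needs smaller values. Implied constants depend only on $n$.

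*Parameters.* Put $\varepsilon=1/\zeta$, and let $\rho\in(0,1]$ solve $\rho\,m(\rho)=\varepsilon^2$. Concavity gives $m(\rho)\ge\rho$, so $\varepsilon\le m(\rho)\le1$. Set
$$N=\lfloor m(\rho)/\varepsilon\rfloor,\qquad h=1/N,\qquad\tau=\varepsilon h/8 .$$
Then
$$N\varepsilon\le1,\qquad\tau\le h^2/8,\qquad N\varepsilon\asymp m(\rho),\qquad\tau\asymp\rho,\qquad\mathcal R_m(\zeta)\le2m(\rho).$$

*Geometry.* For $0\le i\le N$, let
$$y_i=((-1)^i,\,ih-1,\,0,\dots,0),\qquad v_i=b(\tfrac12-ih),\qquad v_i'=v_i+bi\tau .$$
Up to a function of $x$ that does not depend on $i$, the quantity $c_1(x,y_i)-v_i$ equals $bq_i(x)$, where
$$q_i(x)=-(-1)^ix_1+\tfrac12(x_2-ih)^2 .$$
Define the following disjoint sets, in each of which $x_3,\dots,x_n\in(0,1)$:
$$\begin{aligned}
Q_0&=\{0<x_1<1,\ -1<x_2<0\},\\
Q_i&=\{|x_2-(i-\tfrac12)h|<h/4,\ \ 0<q_i-q_{i-1}<\tau\}\qquad(1\le i\le N),\\
Q_{N+1}&=\{0<(-1)^Nx_1<1,\ 1<x_2<2\}.
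\end{aligned}$$
We call $Q_1,\dots,Q_N$ the links. Since
$$q_i-q_{i-1}=-2(-1)^ix_1-h\big(x_2-(i-\tfrac12)h\big),$$
each link has $x_1$-sections of length $\tau/2$ and volume $h\tau/4$. All the sets and points lie in a ball depending only on $n$.

Let $x$ lie in the link $Q_i$, let $k\in\{i-1,i\}$, and let $j\ne k$ have the same parity as $k$. Then
$$q_j-q_k\ge\tfrac12(j-k)^2h^2-\tfrac34|j-k|h^2>|j-k|\tau .$$
So on $Q_i$, the sequence $q_j$ is uniquely minimized at $j=i-1$, while $q_j-j\tau$ is uniquely minimized at $j=i$. On $Q_0$ we have $q_j-q_0\ge j^2h^2/2$, so both sequences are uniquely minimized at $0$. In the same way, both are uniquely minimized at $N$ on $Q_{N+1}$.

Define
$$a(x)=\max_j\{v_j-c_1(x,y_j)\},\qquad a'(x)=\max_j\{v_j'-c_1(x,y_j)\},$$
and let $T(x),T'(x)$ be the corresponding maximizing points. Then $|a|\le Cb$ on the sets $Q_i$, and $0\le a'-a\le b\varepsilon/8$. The difference $a'-a$ equals $0$ on $Q_0$ and $b\varepsilon/8$ on $Q_{N+1}$.

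*Masses.* Let $U_i$ be the uniform probability measure on $Q_i$, and put $g_i=\int e^{a'-a}\,dU_i$. Set
$$\mu=e^{-a}\sum_{i=0}^{N+1}w_iU_i,\qquad\nu=T_\#(e^a\mu),$$
where $w_0=1$ and the remaining weights solve
$$\begin{aligned}
w_0&=e^{-\varepsilon v_0'}(w_0+w_1),\\
g_iw_i&=e^{-\varepsilon v_i'}w_{i+1}\qquad(1\le i<N),\\
g_Nw_N+g_{N+1}w_{N+1}&=e^{-\varepsilon v_N'}w_{N+1}.
\end{aligned} \tag{13}$$
The first equation gives $w_1=e^{b\varepsilon/2}-1\asymp b\varepsilon$. Since $|v_i'|\le b/2$, the second gives $e^{-\varepsilon}\le w_{i+1}/w_i\le e^\varepsilon$. As $N\varepsilon\le1$, it follows that $w_i\asymp b\varepsilon$ for $1\le i\le N$. Finally, $-b/2\le v_N'\le-3b/8$ and $g_{N+1}=e^{b\varepsilon/8}$. Thus $e^{-\varepsilon v_N'}-g_{N+1}\asymp b\varepsilon$, and $w_{N+1}\asymp1$. In particular, all weights are positive and $\|\mu\|\asymp\|\nu\|\asymp1$.

Equations (13) say exactly that $T'_\#(e^{a'}\mu)=e^{-v'/\zeta}\nu$. By Lemma B.1, the pairs $(T,e^a)$ and $(T',e^{a'})$ specify the unique exact and relaxed optimal plans. Therefore
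$$\Delta_\zeta=\sum_{i=1}^Nw_i|y_i-y_{i-1}|\gtrsim bN\varepsilon\gtrsim b\,\mathcal R_m(\zeta). \tag{14}$$
The set $Q_{N+1}$ alone contributes $\gtrsim b\varepsilon$ to $\|\xi_\zeta-\xi\|_{L^1(\mu)}$.

*Concentration.* The density of $\mu$ is at most $C$ on $Q_0\cup Q_{N+1}$. On the links, it is at most $CN\varepsilon/\tau\asymp m(\rho)/\rho$. Each line parallel to $e_1$ meets at most one link. By concavity and monotonicity of $m$,
$$\mu(B(x,r))\le Cr^n+Cr^{n-1}m(\rho)\min(r/\rho,1)\le Cr^{n-1}m(r).$$
If $m(r)=r^{1-1/p}$, the $L^p$ norm of the density is at most $C+C\rho^{1/p}m(\rho)/\rho\le C$. This proves (i).

*A single pair.* Let $\ell_k=4^{-k}$ for $k\ge1$, and let $\zeta_k\to\infty$ be chosen below. To form block $k$, take the construction with $b=\ell_k^2$ and $\zeta=\zeta_k$. Apply the map $x\mapsto\ell_k(x+He_1)$ to both measures, where $H$ is a large constant, and multiply them by $2^{-k}\ell_k^n$. The cost becomes $\frac12|x-y|^2$, and the optimal plans transform accordingly.

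Let $\mu,\nu$ be the sums over all blocks. They lie in a fixed ball and have masses of order one. Dilation by $\ell_k$ increases the constant in (4), and the $L^p$ norm, by a factor of at most $C\ell_k^{-n}$. So both bounds hold for the sum.

On block $k$, the exact potentials are bounded by $C\ell_k^2$. Blocks $j<k$ are at distance at least $(3H/4-C)\ell_j$. For $H$ large, depending only on $n$, we thus have
$$G\ge\max(\ell_j,\ell_k)^2$$
on pairs from distinct blocks $j,k$. By Lemma B.1, the sum of the exact plans of the blocks is the unique exact optimal plan.

By (11), $G\le C/\zeta$ $\gamma_\zeta$-a.e. for $\zeta\ge\zeta_0$. Here $C$ and $\zeta_0$ do not depend on the sequence $(\zeta_k)$. If $\zeta_k>\max(\zeta_0,C\ell_k^{-2})$, then $\gamma_{\zeta_k}$ moves no mass between block $k$ and the other blocks. The objective then splits, so the restriction of $\gamma_{\zeta_k}$ to block $k$ is the relaxed optimal plan of that block. Now (14) gives
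$$\Delta_{\zeta_k}\ge C^{-1}2^{-k}\ell_k^{n+3}\,\mathcal R_m(\zeta_k).$$
Choosing $\zeta_k$ so large that also $\eta(\zeta_k)\le C^{-1}2^{-k}\ell_k^{n+3}$ proves (ii). ∎

### B.2 Failure of convergence

*Proof of Proposition 4.2.* Let $\mathcal X=\mathcal Y=\mathbb R\times\{-1,1\}$. Let $\mu=\nu$ be the product of the standard Gaussian and the uniform measure on $\{-1,1\}$. Define
$$c_1((s,i),(t,j))=\tfrac12(s-t)^2+\tfrac12t^2+\big(ij\,g(s-t)\big)_+,$$
where $g(u)=|u|\sin\log\log(e+1/|u|)$ and $g(0)=0$. The cost is continuous and $L\le1/2$, so Assumptions 1–4 hold.

Given $\zeta>0$, let $\rho\in(1/2,1)$ be the unique solution of
$$\frac1\zeta=\frac{(1-\rho)(2+\rho)}{\rho(2\rho-1)} .$$
This defines an increasing bijection from $(0,\infty)$ onto $(1/2,1)$. Put $a(s)=a_0-(1-\rho)s^2/2$ and $v(t)=a_0+(2-1/\rho)t^2/2$. Then
$$c_1+a-v=\frac{(t-\rho s)^2}{2\rho}+\big(ij\,g(s-t)\big)_+\ge0 .$$
The zeros of $g$ are countable. So for almost every $(s,i)$, this expression vanishes only at
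$$T_\zeta(s,i)=\big(\rho s,\ -i\operatorname{sign}g((1-\rho)s)\big).$$

Both $(T_\zeta)_\#(e^a\mu)$ and $e^{-v/\zeta}\nu$ are multiples of the product of a centered Gaussian of variance $\rho^2/(2-\rho)$ and the uniform measure on $\{-1,1\}$. Choose $a_0$ to make their masses equal. Plans of finite cost have finite second moments, so Lemma B.1 applies. Hence $(T_\zeta,e^a)$ specifies the unique relaxed optimal plan.

For each $s\ne0$, as $\rho\uparrow1$,
$$\log\log\Big(e+\frac1{(1-\rho)|s|}\Big)-\log\log\frac1{1-\rho}\longrightarrow0 .$$
Choose two sequences $\rho\uparrow1$ on which $\sin\log\log\frac1{1-\rho}$ equals $-1$ and $1$, respectively. Along the first, $T_\zeta(s,i)\to(s,i)$ almost everywhere. Along the second, $T_\zeta(s,i)\to(s,-i)$. The scaling factors converge in $L^1(\mu)$ by Theorem 3.2(i). The two sequences of plans therefore have distinct weak limits. ∎
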